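# Quasi-Polynomial Drift Counteraction Control of Linear Gaussian Systems with a Fixed Constraint Tolerance

Claude

*Autonomous unpublished manuscript*

***Abstract*— Under random disturbances, drift counteraction optimal control (DCOC) asks for a feedback law that delays exit from an operating region. Dynamic programming has cost exponential in the system order, and scenario trees have size exponential in the horizon. We avoid both exponentials for linear systems with Gaussian disturbances, bounded inputs and two-sided linear constraints, provided that every state and input constraint may be widened by a fixed fraction. One randomly generated convex quadratic program of quasi-polynomial size yields a controller whose survival probability in the widened constraints is at least $1-\delta$ times the optimum over all feedback laws in the original constraints. This holds even if the optimum is as small as $\exp(-\mathrm{poly})$. The controller design also attains the optimal lifetime at nearly the prescribed confidence, or the optimal mean lifetime (if at least one step) within a logarithmic factor. Conversely, approximation with an inverse-polynomial tolerance is PSPACE-hard.**

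## I. Introduction

A system with limited actuation cannot always resist its disturbances indefinitely. Drift counteraction optimal control (DCOC) accepts that the operating constraints will eventually be violated and maximizes the *time-before-exit* [1]. Its applications include powertrain management [2] and spacecraft attitude control [3]. When the disturbances are random, so is the time-before-exit. One then maximizes its mean [2], one of its quantiles, or the probability that it reaches a given horizon. The last objective is also the safety problem of stochastic reachability [4].

For deterministic systems, Tang, Li, Kolmanovsky and Zidek [1] showed under regularity assumptions that one continuous program can replace dynamic programming (DP) and mixed-integer programming. The stochastic problem is harder because its unknown is a feedback law. DP [2], [4] requires a grid in the state space. Stochastic predictive control [5] uses a mixed-integer program, or its relaxation, on a scenario tree. Scalable methods for linear systems restrict the controller or its architecture [6], [7], [8]. Nonlinear disturbance feedback and polynomial decision rules enlarge the controller class [9], [10], but this raises the question of what degree is needed.

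The same obstacle appears in multistage stochastic programming. Bounds for scenario sampling are exponential in the number of stages [11], and bounds for cutting-plane methods are exponential in the state dimension [12]. Online first-order methods improve the dependence on the horizon for expected convex costs [13], but a joint survival probability is not such a cost. The hardness results in [14], [15] rely on high accuracy, decision-dependent probabilities or random recourse.

This paper gives a continuous optimization approach to stochastic DCOC that competes with *all* feedback laws. The system is linear, the disturbances are Gaussian, the inputs are bounded, and the constraints are two-sided and linear. If each constraint may be widened by a fraction $\varepsilon$, the optimal survival probability can be matched up to a small relative error in time $M^{O(\varepsilon^{-1}\log M)}$. Here $M$ is polynomial in the problem size and the accuracy parameters. No stability, controllability or nondegeneracy assumption is made. To our knowledge, no earlier method with such a guarantee is subexponential in both the order and the horizon. We also prove that the problem becomes PSPACE-hard when $\varepsilon$ is inverse-polynomial, even if survival is either almost certain or almost impossible.

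The change of measure that we use comes from Fleming [16] and Föllmer [17], and its convexity was exploited by Borell [18] and Lehec [19]. Ornstein–Uhlenbeck smoothing of Hermite expansions is standard in convex geometry [20] and learning theory [21]. The new step is to smooth the control and the change of measure together. This preserves causality and the dynamics exactly, and it shows that logarithmic degree suffices. The hardness proof uses the protocol of Shamir and Shen [22], [23], in the spirit of the inapproximability results of [24]. Its new step is to realize that protocol with linear constraints and additive Gaussian noise.

Section II formulates the problem. Section III presents the quadratic program and its guarantees. Section IV proves the hardness results, and Section V concludes.

## II. Stochastic Drift Counteraction Optimal Control

We study the system

$$x_{k+1}=A_kx_k+B_ku_k+d_k+G_k\xi_k,\qquad k=0,\dots,N-1, \tag{1}$$

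where $x_0$ is given, $d_k$ is a known drift, and the $\xi_k\in\mathbb R^{n_\xi}$ are independent standard normal vectors. For a tolerance $\varepsilon>-1$, the state and input constraint sets are

$$X_k(\varepsilon)=\{x:\|C_kx+c_k\|_\infty\le1+\varepsilon\},\qquad U_k(\varepsilon)=\{u:\|C'_ku+c'_k\|_\infty\le1+\varepsilon\}. \tag{2}$$

The nominal problem has $\varepsilon=0$, and each $U_k(0)$ is assumed nonempty and bounded. Every bounded polytope with nonempty interior has this form, as do the unbounded operating regions in the examples of [1].

All data are rational and are listed for every $k$. Their total bit length is $s\ge2$, so the horizon and all dimensions are at most $s$.

A *policy* chooses $u_k$ as a Borel function of $\xi_0,\dots,\xi_{k-1}$ and of independent randomness. State measurements suffice to implement it: they reveal $G_k\xi_k$, and the component of $\xi_k$ in $\ker G_k$ can be simulated. The time-before-exit is

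$$\kappa_\varepsilon=\max\{k\le N:\ u_i\in U_i(\varepsilon),\ x_{i+1}\in X_{i+1}(\varepsilon)\text{ for all }i<k\}. \tag{3}$$

An inadmissible input counts as an exit, so replacing it by an admissible one never reduces $\kappa_\varepsilon$. The optimal survival probabilities and the optimal mean lifetime are

$$p_k^*(\varepsilon)=\sup\mathbb P(\kappa_\varepsilon\ge k),\qquad T^*(\varepsilon)=\sup\mathbb E\,\kappa_\varepsilon, \tag{4}$$

with the suprema taken over all policies.

Eliminating the states and stacking all $m\le s$ constraint rows gives an output

$$y=Y_uu+Y_\xi\xi+y_0\in\mathbb R^m \tag{5}$$

such that $\kappa_\varepsilon=N$ exactly when $\|y\|_\infty\le1+\varepsilon$. We write $|\cdot|$ for the Euclidean norm. Let $\Gamma\ge1$ bound the norms of the rows of $Y_\xi$. It may be exponentially large, but $\log\Gamma$ can be taken polynomial in $s$.

## III. Convex Optimization Approach to Stochastic DCOC

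We split each disturbance into $J\ge2$ pieces with exponentially decreasing weights. For $\theta>1$, put

$$a_j=\sqrt{1-\theta^{-2}}\;\theta^{-(j-1)}\quad(j<J),\qquad a_J=\theta^{-(J-1)}.$$

Then $\sum_ja_j^2=1$ and $a_j/a_{j+1}\le\theta$. Let $g=(g_{k,j})$ be a standard normal vector of dimension $n_g=NJn_\xi$. Its blocks $g_{k,j}\in\mathbb R^{n_\xi}$ are ordered lexicographically.

A *plan* is a pair $(u,v)$ of square-integrable Borel functions of $g$ with two causality properties:

- $u_k$ depends only on the blocks $g_{i,j}$ with $i<k$.
- $v_{k,j}\in\mathbb R^{n_\xi}$ depends only on the blocks strictly preceding $(k,j)$.

The disturbance and the *energy* of a plan are

$$\xi_k(g)=\sum_{j=1}^Ja_j\big(g_{k,j}+v_{k,j}(g)\big),\qquad \mathcal E=\tfrac12\mathbb E|v(g)|^2. \tag{6}$$

Its output $y(g)$ is given by (5) and is affine in $(u,v)$. A plan is thus allowed to steer the disturbance, at a quadratic price.

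Each plan defines a controller for the actual system (1). At step $k$, it applies $u_k(g)$ using the blocks already computed. After observing $\xi_k$, it draws independent standard normal vectors $\zeta_1,\dots,\zeta_J$ and computes, for $j=1,\dots,J$,

$$z_{k,j}=\zeta_j+a_j\Big(\xi_k-\sum_{i=1}^Ja_i\zeta_i\Big),\qquad g_{k,j}=z_{k,j}-v_{k,j}(g). \tag{7}$$

To select a plan, we draw samples $g^1,\dots,g^{n_s}$ and solve

$$\min_{u,v,\lambda}\ \tfrac12\mathbb E|v(g)|^2 \tag{8a}$$

$$\text{subject to }\ (u,v)\text{ is a polynomial plan of degree at most }D, \tag{8b}$$

$$\|y(g^\ell)\|_\infty\le1+\varepsilon/2+\lambda_\ell,\quad\lambda_\ell\ge0,\quad\ell=1,\dots,n_s, \tag{8c}$$

$$\frac1{n_s}\sum_\ell\lambda_\ell\le\frac{\varepsilon\gamma}2, \tag{8d}$$

where $\gamma>0$ is a parameter. This is a convex quadratic program in the polynomial coefficients and the slacks $\lambda_\ell$.

**Theorem 1:** Consider (1)–(2). Let $\varepsilon,\delta\in(0,1)$, let $h\ge1$ be an integer, and put $M=sh/(\varepsilon\delta)$. For suitable parameters, problem (8) can be generated and solved in

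$$M^{O(\varepsilon^{-1}\log M)}$$

bit operations. This produces a controller and a number $\hat p$ such that, with probability at least $1-\delta$ over the samples:

(i) the controller achieves $\mathbb P(\kappa_\varepsilon=N)\ge\hat p$;

(ii) if $p_N^*(0)\ge e^{-h}$, then $\hat p\ge(1-\delta)p_N^*(0)$.

The same bound holds for the number of real arithmetic operations and normal samples needed to run the controller.

The proof uses three lemmas. The first turns the energy of a plan into a survival probability.

**Lemma 1:** Let $\varepsilon>-1$. Suppose that a plan of energy $\mathcal E$ satisfies $\mathbb P(\|y(g)\|_\infty>1+\varepsilon)\le\beta<1$ for standard normal $g$. Then the controller (7) achieves

$$\mathbb P(\kappa_\varepsilon=N)\ge(1-\beta)\exp\Big(-\frac{\mathcal E+\sqrt{2\beta\mathcal E}}{1-\beta}\Big). \tag{9}$$

*Proof:* By causality, $\Psi(g)=g+v(g)$ is a composition of shears. It is therefore a bijection that preserves Lebesgue measure.

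Since $\sum_j a_j^2=1$, the vector $z$ in (7) is standard normal and satisfies $\sum_ja_jz_{k,j}=\xi_k$. The controller computes $\Psi^{-1}(z)$, so the closed-loop output is exactly $y(\Psi^{-1}(z))$. Let $\Omega=\{g:\|y(g)\|_\infty\le1+\varepsilon\}$. A change of variables gives

$$\mathbb P(\kappa_\varepsilon=N)=\mathbb P(z\in\Psi(\Omega))=\mathbb E\Big[\mathbf 1_\Omega(g)\,e^{-g^\top v-|v|^2/2}\Big],$$

where $g$ on the right is standard normal.

The terms $g_{k,j}^\top v_{k,j}$ are martingale differences. Hence $\mathbb E[g^\top v]=0$ and $\mathbb E[(g^\top v)^2]=2\mathcal E$, and Cauchy–Schwarz gives

$$\mathbb E[\mathbf 1_\Omega\, g^\top v]=-\mathbb E[\mathbf 1_{\Omega^c}\,g^\top v]\le\sqrt{2\beta\mathcal E}.$$

Jensen's inequality, applied conditionally on $\Omega$, now yields (9). ∎

For the converse we use Föllmer's theorem ([17]; Theorem 2 of [19]). Let $\mathbb Q$ be a probability measure on continuous paths over $[0,N]$, with finite relative entropy $H$ with respect to Wiener measure. Then, under $\mathbb Q$, the coordinate process satisfies

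$$Z_t=W_t+\int_0^t\varphi_\tau\,d\tau,\qquad\mathbb E_{\mathbb Q}\int_0^N|\varphi_\tau|^2d\tau=2H. \tag{10}$$

Here $\varphi$ is adapted and $W$ is a Brownian motion, both with respect to the filtration of $Z$.

**Lemma 2:** Let $\varepsilon>-1$, and suppose that some policy has $\mathbb P(\kappa_\varepsilon=N)\ge e^{-H}$. Then there is a plan of energy at most $\theta^2H$ whose output is $y^\circ+e$, where

$$\|y^\circ\|_\infty\le1+\varepsilon\ \text{ almost surely},\qquad\|e_i\|_{L^2}\le\sqrt{2H}\,\Gamma a_J\ \text{ for all }i.$$

*Proof:* By fixing its randomness, we may take the policy to be deterministic. Realize the disturbances on Wiener space as $\xi_k=Z_{k+1}-Z_k$. Let $\mathbb Q$ be Wiener measure conditioned on survival. Its relative entropy is at most $H$. Under $\mathbb Q$, the inputs are bounded and $\|y\|_\infty\le1+\varepsilon$.

Divide $[k,k+1]$ into consecutive intervals $I_{k,j}$ of lengths $a_j^2$. Using (10), let $a_jg_{k,j}$ be the increment of $W$ on $I_{k,j}$, and let $a_j\psi_{k,j}=\int_{I_{k,j}}\varphi$. Under $\mathbb Q$, the vector $g$ is standard normal and

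$$\xi_k=\sum_ja_j(g_{k,j}+\psi_{k,j}).$$

Cauchy–Schwarz gives $\mathbb E_{\mathbb Q}|\psi|^2\le2H$.

Let a bar denote $\mathbb E_{\mathbb Q}[\,\cdot\mid g]$. Future increments of $W$ are independent of the past of $Z$. Thus $\bar u_k$ depends only on the blocks of earlier steps, and $\bar\psi_{k,j}$ depends only on the blocks up to and including $(k,j)$. Moreover, $y^\circ=\bar y$ satisfies $\|y^\circ\|_\infty\le1+\varepsilon$.

To obtain strict causality, delay $\bar\psi$ by one block:

$$v_{k,1}=0,\qquad v_{k,j+1}=\frac{a_j}{a_{j+1}}\bar\psi_{k,j}\quad(j<J).$$

Then $(\bar u,v)$ is a plan of energy at most $\theta^2H$. Its disturbance (6) is $\bar\xi_k-a_J\bar\psi_{k,J}$. Its output therefore differs from $y^\circ$ by $e=-a_JY_\xi(\bar\psi_{k,J})_k$, which satisfies the stated bound. ∎

Because $a_J$ decreases exponentially, polynomially many pieces compensate for an exponentially large $\Gamma$. The next lemma reduces the degree, with a bound that does not involve the number of variables.

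**Lemma 3:** Suppose that a plan has output $y^\circ+e$, with $\|y^\circ\|_\infty\le1$ almost surely and $\|e_i\|_{L^2}\le\eta\le1$. Let $\varepsilon>0$, $\rho=(1+\varepsilon/4)^{-1}$ and $D\ge1$. Then there is a polynomial plan of degree at most $D$, with no greater energy, whose output $y'$ satisfies

$$\|y_i'\|_{L^2}\le2,\qquad\mathbb E\big(|y'_i|-1-\varepsilon/2\big)_+\le\eta+\rho^D\quad\text{for all }i. \tag{11}$$

*Proof:* Write $f=\sum_{d\ge0}f_d$ for the orthogonal decomposition of $f\in L^2$ into Hermite polynomials of degree $d$. Let $g'$ be an independent copy of $g$. The Ornstein–Uhlenbeck operator satisfies [25, Ch. 11]

$$(\mathcal T_\rho f)(g)=\mathbb E_{g'}f\big(\rho g+\sqrt{1-\rho^2}\,g'\big)=\sum_{d\ge0}\rho^df_d(g).$$

Define

$$\mathcal Sf=\rho^{-1}\mathcal T_\rho f-(\rho^{-1}-1)\mathbb Ef=f_0+\sum_{d\ge1}\rho^{d-1}f_d, \tag{12}$$

and let $\mathcal S_Df$ be this series truncated at degree $D$.

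The operator $\mathcal S_D$ is an $L^2$ contraction and introduces no dependence on new variables. So $(\mathcal S_Du,\mathcal S_Dv)$ is a plan with no greater energy. The operator also fixes every affine function of $g$. By (5) and (6), the new output is therefore

$$y'=\mathcal S_Dy=\mathcal Sy^\circ+(\mathcal S_D-\mathcal S)y^\circ+\mathcal S_De.$$

In particular, $\|y_i'\|_{L^2}\le\|y_i\|_{L^2}\le2$.

The first expression in (12) gives $|\mathcal Sy_i^\circ|\le2\rho^{-1}-1=1+\varepsilon/2$ almost surely. The second gives $\|(\mathcal S_D-\mathcal S)y_i^\circ\|_{L^2}\le\rho^D$. Since $\|\mathcal S_De_i\|_{L^2}\le\eta$, (11) follows. ∎

We can now prove the main result.

*Proof of Theorem 1:* Decreasing $\varepsilon$ and $\delta$ by at most a factor of two, we may assume that they are reciprocals of integers.

*Parameters.* Set

$$\beta=\frac{\delta^2}{1600h},\qquad\gamma=\frac\beta{6m},\qquad\eta=\frac{\delta\varepsilon\gamma}{12m}.$$

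Take $\theta=(L^2+1)/(L^2-1)$, where $L\ge2$ is the least integer for which $\theta^2\le1+\delta/(16h)$. The $a_j$ are then rational. Take the least $J\ge2$ with $2\sqrt h\,\Gamma a_J\le\eta$, and the least $D\ge1$ with $(1+\varepsilon/4)^{-D}\le\eta$.

Then $n_g=M^{O(1)}$ and $D=O(\varepsilon^{-1}\log M)$. The number of monomials of degree at most $D$ is

$$n_p\le(n_g+1)^D=M^{O(\varepsilon^{-1}\log M)}.$$

*Sampling.* Draw the coordinates of the samples independently from a law on dyadic rationals in $[-b,b]$ whose distribution function is within $2^{-b}$ of the normal one. This takes time polynomial in $b$ per coordinate. Let $\nu$ be the law of one sample.

If $f$ is a polynomial of degree at most $D$, the set $\{f>0\}$ meets each coordinate line in at most $D+1$ intervals. Replacing one coordinate at a time gives

$$|\nu(f>0)-\mathbb P(f(g)>0)|\le\tau:=2n_g(D+1)2^{-b}. \tag{13}$$

Normalized Hermite polynomials of degree at most $D$ are bounded by $(1+b)^D$ on $[-b,b]^{n_g}$. Hence, if $\|f\|_{L^2}\le2$, then $|f|\le\Lambda:=2\sqrt{n_p}(1+b)^D$ on this cube. Choose $b=M^{O(1)}$ so that $\tau\le\min\{\gamma,\eta/(2\Lambda)\}$.

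The sets $\{f>0\}$ have Vapnik–Chervonenkis dimension at most $n_p$. By the uniform convergence theorem [26], a sample size $n_s=O(\gamma^{-2}(n_p+\log(2/\delta)))$ ensures the following with probability at least $1-\delta/2$: the empirical frequency of every such set is within $\gamma$ of its $\nu$-measure.

*Computation.* Problem (8) has rational data of the claimed size, and convex quadratic programs are solvable in polynomial time [27]. If it is infeasible or its value exceeds $2h$, return $\hat p=0$ and any controller. Otherwise return the controller (7) of an optimal plan. In that case, let $\hat p$ be the right side of (9), rounded down with relative error at most $\delta/2$. Running (7) requires only polynomially many evaluations of the computed polynomials.

*Proof of (i).* Work on the uniform convergence event. By (8c) and (8d), any feasible plan has $\|y(g^\ell)\|_\infty>1+\varepsilon$ on at most a fraction $\gamma$ of the samples. By uniform convergence and (13), each of the $2m$ events $\pm y_i(g)>1+\varepsilon$ has Gaussian probability at most $3\gamma$. Their union has probability at most $\beta$, so Lemma 1 applies.

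*Proof of (ii).* Put $H^*=-\ln p_N^*(0)\le h$. Some policy has nominal survival probability at least $e^{-H}$, where $H=H^*+\delta/8\le2h$. Lemma 2 with zero tolerance, followed by Lemma 3, gives a polynomial plan that satisfies (11) and has energy at most

$$\theta^2H\le H^*+\delta/4\le2h.$$

Integrating the tail probabilities of $\pm y_i'$ and using (13) gives

$$\mathbb E_\nu\big(|y_i'|-1-\varepsilon/2\big)_+\le2\eta+2\Lambda\tau\le3\eta.$$

The expected slack that this plan needs in (8c) is thus at most $3m\eta$. By Markov's inequality, the plan is feasible for (8) except with probability $6m\eta/(\varepsilon\gamma)=\delta/2$.

When it is feasible, the optimal value satisfies $\mathcal E\le H^*+\delta/4$. The negative logarithm of the right side of (9) is then at most

$$\mathcal E+2\beta+2\beta\mathcal E+2\sqrt{2\beta\mathcal E}\le\mathcal E+10\sqrt{\beta h}\le H^*+\delta/2.$$

Hence $\hat p\ge(1-\delta/2)^2p_N^*(0)\ge(1-\delta)p_N^*(0)$. The two exceptional events have total probability at most $\delta$. ∎

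Theorem 1 also applies to the other DCOC objectives.

**Corollary 1:** Let $\varepsilon,\delta,p\in(0,1)$ and $M'=s/(\varepsilon\delta p)$. In time $(M')^{O(\varepsilon^{-1}\log M')}$, and with probability at least $1-\delta$, one can compute:

(i) an integer $\hat k\ge\max\{k:p_k^*(0)\ge p\}$ and a policy with $\mathbb P(\kappa_\varepsilon\ge\hat k)\ge(1-\delta)p$;

(ii) if $T^*(0)\ge1$, a policy with $\mathbb E\,\kappa_\varepsilon\ge(1-\delta)T^*(0)/(1+\ln N)$.

*Proof:* Apply Theorem 1 to each horizon $k=1,\dots,N$, with $\delta/N$ in place of $\delta$ and $h=\lceil\ln(N^2/p)\rceil$. Call the resulting numbers $\hat p_k$, and put $\hat p_0=1$. For (i), take the largest $k$ with $\hat p_k\ge(1-\delta)p$.

For (ii), note that

$$T^*(0)\le\sum_{k=1}^Np_k^*(0)\le(1+\ln N)\max_kk\,p_k^*(0).$$

A maximizing $k$ has $p_k^*(0)\ge N^{-2}\ge e^{-h}$, so Theorem 1(ii) applies to it. Choose the horizon that maximizes $k\hat p_k$. Its controller, continued arbitrarily after step $k$, has mean lifetime at least $k\hat p_k$. ∎

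The widening can be removed if survival remains reasonably likely under tightened constraints.

**Corollary 2:** Suppose that $p_N^*(-\mu)\ge e^{-h}$ for a given $\mu\in(0,1)$ and integer $h\ge1$. Let $\delta\in(0,1)$ and $q=h/(\mu\delta)$. In time $(sq)^{O(q\log(sq))}$, and with probability at least $1-\delta$, one can compute a policy with

$$\mathbb P(\kappa_0=N)\ge(1-\delta)p_N^*(0).$$

*Proof:* Put $t=\delta/(2h)$ and $\varepsilon=t\mu/2$. Apply Lemma 2 to nearly optimal policies for the tolerances $0$ and $-\mu$, and combine the two plans with weights $1-t$ and $t$.

The energy is convex. The combined output is bounded by $1-2\varepsilon$, up to an $L^2$ error that vanishes as $J\to\infty$. Apply Lemma 1, and let first $J\to\infty$ and then $\theta\downarrow1$. This gives

$$p_N^*(-\varepsilon)\ge p_N^*(0)^{1-t}p_N^*(-\mu)^t\ge e^{-\delta/2}p_N^*(0).$$

Now divide all constraint rows by $1-\varepsilon$. The optimum of this instance is $p_N^*(-\varepsilon)\ge e^{-h}$. Apply Theorem 1 to it with parameters $\varepsilon$, $\delta/2$ and $h$. The claim follows because $(1-\varepsilon)(1+\varepsilon)\le1$. ∎

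## IV. Computational Hardness

The running time in Theorem 1 is exponential in $1/\varepsilon$. The next result shows that this reflects the difficulty of the problem.

**Theorem 2:** For every fixed $\alpha>0$, there is $\alpha'>0$ such that it is PSPACE-hard to distinguish the following two cases for time-varying instances of (1)–(2) of size $s$:

(A) $p_N^*(0)\ge1-s^{-\alpha'}$, and hence $T^*(0)\ge(1-s^{-\alpha'})N$;

(B) $p_N^*(s^{-\alpha})\le s^{-\alpha'}$ and $T^*(s^{-\alpha})\le2s^{-\alpha'}N$.

For large $s$, the number $\hat p$ of Theorem 1, with $\varepsilon=s^{-\alpha}$, $\delta=1/4$ and $h=1$, distinguishes these cases. It therefore cannot be computed in time polynomial in $s$ and $1/\varepsilon$ unless PSPACE = BPP. Likewise, replacing $\varepsilon^{-1}$ by $\varepsilon^{-o(1)}$ in the exponent would put PSPACE in randomized time $\exp(n^{o(1)})$.

The reduction encodes an interactive proof. The inputs play the prover, and the disturbances supply the verifier's challenges.

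### A. A Protocol with Polynomially Many Moves per Round

We reduce from the truth of a quantified Boolean formula $Q_1z_1\cdots Q_nz_n\,\phi$. Here $\phi$ is a conjunction of $l\ge1$ clauses with at most three literals each. We may assume that $n\ge2$ and that each variable occurs at most five times. To arrange this, replace its occurrences by innermost existential copies linked by a chain of equivalences.

We use Shen's arithmetization [23] over a prime field $\mathbb F$, chosen below. Let $F_j$ be the usual polynomial for clause $j$, with values in $\{0,1\}$ at Boolean points. For a polynomial $f$ and a variable $z_i$, let $f^0,f^1$ be its restrictions to $z_i=0,1$. Define

$$\forall_if=f^0f^1,\qquad\exists_if=1-(1-f^0)(1-f^1),\qquad \mathsf L_if=(1-z_i)f^0+z_if^1. \tag{14}$$

Let $O_1,\dots,O_T$ be the sequence

$$Q_1,\mathsf L_1,\ Q_2,\mathsf L_1,\mathsf L_2,\ \dots,\ Q_n,\mathsf L_1,\dots,\mathsf L_n.$$

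Put $f_T=\prod_jF_j$ and $f_{t-1}=O_tf_t$. Each $f_t$ has degree at most five in each variable, and $f_0\in\{0,1\}$ is the truth value of the formula. Extend the sequence by $f_{T+j}=\prod_{i>j}F_i$. With $R=T+l$, we have $f_R=1$.

There are $R$ rounds. In round $t$, the prover selects a *move* and then receives a challenge $r_t\in\mathbb F$. If $t\le T$, the variable on which $O_t$ acts is then assigned the value $r_t$. Let $c_t^*$ be the value of $f_t$ at the assignment after round $t$, with $c_0^*=f_0$. Each move has a *source*, which is a claim about $c_{t-1}^*$, and a *target*, which is a claim about $c_t^*$.

- For $t\le T$, a move is a univariate polynomial $P$ of degree at most five. If $O_t=\mathsf L_i$, it also includes a guess of the current value of $z_i$. Its source is obtained by substituting $P(0)$, $P(1)$ and the guess in (14). Its target is $P(r_t)$.
- For $t=T+j$, a move consists of guesses of the variables in $F_j$ and an element $c\in\mathbb F$, with $c=1$ if $t=R$. Its source is $c$ times the guessed value of $F_j$. Its target is $c$.

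The set $\mathcal M_t$ of moves in round $t$ has at most $|\mathbb F|^7$ elements. Every guess is an assertion "$r_i=b$" about a specified earlier round. A move is *legal* if its guesses are correct.

There is always a legal *honest* move, with source $c_{t-1}^*$ and with target $c_t^*$ for every challenge. A legal move with an incorrect source has a correct target for at most five values of $r_t$. Indeed, for $t\le T$ its polynomial differs from the honest one, and for $t>T$ a correct target would force a correct source. We call a move *lucky* if it is legal and has an incorrect source and a correct target.

We now let the prover put weights $w_\mu\ge0$ on the moves. Given numbers $e_{t,b}\in[0,1]$, let $\Phi(w,e)$ be the sum of the following terms:

$$\Big(1-\sum_{\mu\in\mathcal M_1:\ \mathrm{source}=1}w_\mu\Big)_+, \tag{15a}$$

$$(w_\mu-e_{i,b})_+\quad\text{for each move }\mu\text{ and each of its guesses “}r_i=b\text{”}, \tag{15b}$$

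$$\Big(\sum_{\substack{\mu\in\mathcal M_t:\\ \mathrm{target}=c\text{ if }r_t=b}}w_\mu-\sum_{\substack{\mu\in\mathcal M_{t+1}:\\ \mathrm{source}=c}}w_\mu-1+e_{t,b}\Big)_+\quad\text{for }t<R,\ b,c\in\mathbb F. \tag{15c}$$

Let $n_\Phi$ be the number of terms.

**Lemma 4:** Suppose that $e_{t,b}=\mathbf 1\{r_t=b\}$. If the formula is true, putting weight one on each honest move and zero elsewhere gives $\Phi=0$. If it is false, then all nonnegative weights satisfy $\Phi+\Xi\ge1$, where $\Xi$ is the total weight of lucky moves.

*Proof:* The first claim follows by substitution. For the second, let $\omega_t$ be the total weight of moves in round $t$ with an incorrect source, and put $\omega_{R+1}=0$. Since $c_0^*=0$, the term (15a) is at least $1-\omega_1$.

Each move counted in $\omega_t$ is illegal, is lucky, or has an incorrect target. The illegal weight is at most the sum of that round's terms (15b). For $t<R$, the weight with an incorrect target is at most $\omega_{t+1}$ plus that round's terms (15c) with $b=r_t$. For $t=R$, every target is correct. Summing the resulting bounds on $\omega_t-\omega_{t+1}$ proves the claim. ∎

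### B. Gaussian Challenges and a Convex Cost

Put $K=300Rn$. Choose a prime $Q\in[K^2,2K^2]$ and let $\mathbb F=\{0,\dots,Q-1\}$. Place breakpoints $\tau_i=(i-Q/2)/K$ for $1\le i<Q$.

A standard normal scalar $\xi$ determines the challenge $r=\#\{i:\tau_i<\xi\}$. Each value has probability at most $1/K$, because the inner cells have length $1/K$ and the outer cells lie beyond $\pm K/4$.

With $\Delta=1/(30n\,n_\Phi RQ)$, define the ramps

$$\chi_i(\xi)=\frac{(\xi-\tau_i)_+-(\xi-\tau_i-\Delta)_+}{\Delta},\qquad\chi_0=1,\quad\chi_Q=0.$$

Let $e_{t,b}=\chi_b-\chi_{b+1}\in[0,1]$, evaluated at the disturbance of round $t$. Call a play *clean* if none of its disturbances lies in an interval $[\tau_i,\tau_i+\Delta]$. In a clean play, $e_{t,b}=\mathbf 1\{r_t=b\}$. A play fails to be clean with probability at most $RQ\Delta$.

The cost $\Phi$ is not convex in the disturbances, but a correction independent of the weights makes it so. Write each $e_{t,b}$ as $e^+-e^-$, where $e^\pm$ are maxima of at most four affine functions of the disturbance. For an affine function $\ell(w)$,

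$$(\ell+e)_++e^-=\max\{e^-,\ell+e^+\},\qquad(\ell-e)_++e^+=\max\{e^+,\ell+e^-\}.$$

Applying these identities to (15b) and (15c) gives

$$\Phi+\Theta(\xi)=\sum_{i=1}^{n_\Phi}\max_{j\le8}\ell_{ij}(w,\xi), \tag{16}$$

where the $\ell_{ij}$ are affine and $\Theta$ depends only on the disturbances.

All coefficients, and the second moment of $\Theta$, are polynomially bounded in $n$. The mean of $\Theta$ is a sum of one-dimensional Gaussian integrals. We can therefore compute in polynomial time a rational $\bar\Theta$ with $|\bar\Theta-\mathbb E\Theta|\le0.01$.

### C. Proof of Theorem 2

*Proof:* Run $n_c$ copies of the protocol in parallel, with independent disturbances. Let $\langle\cdot\rangle$ denote the average over copies.

At step $t-1$, for $t\le R$, the input contains the round-$t$ weights of all copies, and the disturbance contains one scalar per copy. At step $R$, the input contains variables $\sigma_1,\dots,\sigma_{n_\Phi}$ for each copy. The state stores all inputs and disturbances up to step $R$, which is a linear update.

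For every copy and round, impose the input constraints $0\le w_\mu\le1$ and $0\le\sum_{\mu\in\mathcal M_t}w_\mu\le1$. On the state at time $R+1$, impose

$$\sigma_i\ge\ell_{ij}(w,\xi)\ \text{ for all copies and all }i,j,\qquad\Big\langle\sum_i\sigma_i\Big\rangle\le\bar\Theta+0.25. \tag{17}$$

By Chebyshev's inequality, we can choose $n_c$ and $b_0$ polynomial in $n$ so that the event

$$E_1=\{|\langle\Theta\rangle-\bar\Theta|\le0.1,\text{ and all challenge disturbances lie in }[-b_0,b_0]\}$$

has probability at least $1-1/(3n)$. By Markov's inequality, the same bound holds for

$$E_2=\{\text{the fraction of copies that are not clean is at most }1/(10n_\Phi)\}.$$

Complete each inequality in (17) to a two-sided one, and bound all remaining input components. Choose these additional bounds polynomial in $n$ and large enough to hold on $E_1$ whenever the weights are in $\{0,1\}$ and $\sigma_i=\max_j\ell_{ij}$. After rescaling, the constraints have the form (2). Set $N=n(R+1)$ and impose no other state constraints.

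*True formula.* Play honestly in every copy and take $\sigma_i=\max_j\ell_{ij}$. By Lemma 4, clean copies have $\Phi=0$. In the other copies, each term of $\Phi$ is at most one. On $E_1\cap E_2$, we thus have $\langle\Phi+\Theta\rangle\le\bar\Theta+0.2$. By (16), all constraints hold, so $p_N^*(0)\ge1-1/n$.

*False formula.* Fix any policy. Define $\tilde w$ by clipping its weights to $[0,1]$, and then replacing the weights of a copy in a round by zero if their sum exceeds two. These modified weights are still chosen before the challenge of that round.

The number of constraints, their coefficients and their widths are polynomially bounded. Hence there is an inverse-polynomial $\varepsilon_0$, independent of the policy, with the following property. On the event $\kappa_{\varepsilon_0}\ge R+1$, no weights are replaced by zero, and (16)–(17) imply

$$\langle\Phi(\tilde w,e)+\Theta\rangle\le\bar\Theta+0.35. \tag{18}$$

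Given the past of all copies, each move is lucky with probability at most $5/K$. Thus $\mathbb E\langle\Xi(\tilde w)\rangle\le10R/K$. By Markov's inequality, $E_3=\{\langle\Xi(\tilde w)\rangle\le0.1\}$ has probability at least $1-1/(3n)$.

On $E_2\cap E_3$, Lemma 4 applied to the clean copies gives $\langle\Phi(\tilde w,e)\rangle\ge0.9-0.1=0.8$. On $E_1$, however, (18) requires $\langle\Phi(\tilde w,e)\rangle\le0.45$. Therefore

$$\mathbb P(\kappa_{\varepsilon_0}\ge R+1)\le1/n,\qquad\mathbb E\,\kappa_{\varepsilon_0}\le R+N/n\le2N/n.$$

Finally, add idle states until $s^{-\alpha}\le\varepsilon_0$. The size $s$ remains polynomial in $n$, so $1/n\le s^{-\alpha'}$ for some fixed $\alpha'>0$. ∎

### D. Non-Gaussian Disturbances

Some assumption on the disturbance law is also needed in Theorem 1. Given a graph, take $N=1$ and $x_1=u_0+\xi$, with one coordinate per vertex and with $[-1,1]$ bounds on all state and input coordinates. Choose an edge $(i,j)$ and its orientation uniformly at random. Let $\xi$ have entry $2$ at $i$, entry $-2$ at $j$, and zeros elsewhere.

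For $0\le\varepsilon<1$, survival requires $(u_0)_i<0<(u_0)_j$. For an input with entries $\pm1$, this condition is also sufficient. Hence $p_1^*(\varepsilon)$ is half the largest fraction of edges in a cut. Approximating it within any constant factor above $16/17$ is NP-hard [28], even at a fixed tolerance.

## V. Conclusions

For linear Gaussian systems with bounded inputs and two-sided linear constraints, a fixed constraint tolerance allows stochastic DCOC to avoid exponential dependence on both the order and the horizon. One convex quadratic program of quasi-polynomial size matches the survival probability of the best feedback law up to a small relative error. With an inverse-polynomial tolerance, the same task is PSPACE-hard.

These are complexity results, and no claim is made that the worst-case program sizes are practical. Two questions remain open. One is whether polynomial time is possible at every fixed tolerance. The other is whether the factor $1+\ln N$ for the mean lifetime can be removed.
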